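\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb, mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,urlcolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\df}{\coloneqq}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\bxi}{\boldsymbol{\xi}}
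\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title[Wasserstein ergodic Markov chains and K-automorphisms]{Uniformly Wasserstein ergodic Markov chains represent exactly the Kolmogorov automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks[4]

\begin{abstract}
Sandri\'c and \v Sebek proved Hoeffding's inequality for possibly non-irreducible Markov models whose Wasserstein distance to equilibrium is summable, with a bound independent of the starting point. We determine the stationary chains with this property up to isomorphism. The irreducible ones and the contractive ones are all Bernoulli shifts, but the full class is exactly that of the Kolmogorov automorphisms. Each of these arises, with any prescribed rate of convergence, from an i.i.d.\ iteration of continuous maps of a compact subset of the line. If the invariant law is required to be uniform on $[0,1]$, the supremum of the attainable exponential rates is the Kolmogorov--Sinai entropy.
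\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\{X_t\}_{t\in\ZZ_+}$ be a Markov chain on a Polish space $(\Sp,\mathsf d)$, with transition function $\PP^t(x,\D y)$ and invariant probability measure $\pi$, and let $\W$ be the $\mathrm L^1$-Wasserstein distance. N.~Sandri\'c and S.~\v Sebek \cite{SS} showed that the single condition
\begin{equation}\label{eq:gamma}
\gamma\df\sup_{x\in\Sp}\sum_{t\in\ZZ_+}\W\bigl(\PP^t(x,\cdot),\pi\bigr)<\infty
\end{equation}
yields Hoeffding's inequality. Namely, for bounded Lipschitz $f$ and $\varepsilon t\ge2\Lip(f)\gamma$,\footnote{The square in the denominator is missing in the arXiv version of \cite{SS}. The form given here is the one that their argument proves.}
$$
\Prob_x\Bigl(\Bigl|\sum_{s=0}^{t-1}f(X_s)-t\pi(f)\Bigr|>\varepsilon t\Bigr)\le2\exp\Bigl\{-\frac{(\varepsilon t-2\Lip(f)\gamma)^2}{8(\Lip(f)\gamma+\|f\|_\infty)^2t}\Bigr\}.
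$$
The attraction of \eqref{eq:gamma} is that it asks neither for irreducibility nor for contractivity. It is not evident, however, how much is gained by this. A stationary chain that satisfies \eqref{eq:gamma} and has either of these two properties is an i.i.d.\ sequence in disguise, in the sense that it is isomorphic to a Bernoulli shift (see Section~\ref{S3}). This includes every chain covered by the sufficient conditions listed in \cite{SS}, such as the autoregressive model $X_{t+1}=(X_t+\xi_{t+1})/2$ driven by a fair coin. We therefore ask: \emph{up to isomorphism, which stationary processes are Markov chains satisfying \eqref{eq:gamma}?}

In this article we show that the answer is all Kolmogorov automorphisms, and nothing else. The class does not shrink if we also demand the Feller property and an arbitrarily fast rate. Already the small continuous perturbations of the autoregressive model produce every Kolmogorov automorphism of entropy $\log2$.

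\section{Main results}\label{S2}

An \emph{automorphism} is an invertible measure-preserving map $T$ of a standard probability space $(\Omega,\mathcal F,\Prob)$. It is \emph{non-trivial} if $\Prob$ is not a point mass. Events and $\sigma$-algebras are considered modulo null sets. A \emph{factor} is a $T$-invariant sub-$\sigma$-algebra $\HH$. We write $h(T)$ and $h(\HH)$ for the Kolmogorov--Sinai entropies of $T$ and of its restriction to $\HH$. An automorphism is \emph{Bernoulli} if it is isomorphic to the shift of a two-sided i.i.d.\ sequence. It is a \emph{Kolmogorov automorphism} (K-automorphism) if there is a $\sigma$-algebra $\mathcal K\subseteq T^{-1}\mathcal K$ such that $\bigvee_nT^{-n}\mathcal K=\mathcal F$ and $\bigcap_nT^n\mathcal K$ is trivial.

We say that a Markov chain with invariant probability measure $\pi$ \emph{represents} $T$ if the shift of its two-sided stationary version with marginal $\pi$ is isomorphic to $T$. By a \emph{noise} we mean a pair $(A,p)$, where $A$ is a finite set or the Cantor set and $p$ is a probability measure on $A$. Its Shannon entropy $H(p)$ is infinite unless $p$ is purely atomic. A continuous map $F\colon A\times\Sp\to\Sp$ defines the Feller chain
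\begin{equation}\label{eq:IFS}
X_{t+1}=F(\xi_{t+1},X_t),\qquad \{\xi_t\}_{t\ge1}\ \text{i.i.d.\ with law }p.
\end{equation}
Finally, $\W(\mu_1,\mu_2)$ is the infimum of $\EE[\mathsf d(U_1,U_2)]$ over all couplings of $U_1\sim\mu_1$ and $U_2\sim\mu_2$. Subsets of $\R$ always carry the Euclidean metric.

Our first theorem answers the question above.

\begin{theorem}\label{TM1}
For a non-trivial automorphism $T$ the following are equivalent.
\begin{itemize}
\item[(a)] $T$ is represented by a Markov chain satisfying \eqref{eq:gamma}.
\item[(b)] $T$ is a K-automorphism.
\item[(c)] For every noise $(A,p)$ with $H(p)=h(T)$ and every $r\colon\ZZ_+\to(0,\infty)$ there are a compact set $\Sp\subset[0,1]$ and a continuous $F\colon A\times\Sp\to\Sp$ such that the chain \eqref{eq:IFS} has a unique invariant probability measure $\pi$, represents $T$, and satisfies
$$\sup_{x\in\Sp}\W\bigl(\PP^t(x,\cdot),\pi\bigr)\le r(t),\qquad t\in\ZZ_+.$$
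\end{itemize}
\end{theorem}

Behind (c) is an exact statement, Proposition~\ref{P}: every K-automorphism is represented by a chain on the Cantor set in which the probability of each clopen set \emph{equals} its equilibrium value after finitely many steps, whatever the starting point.

The set $\Sp$ in (c) is thin. When the state space and the invariant law are prescribed, the rate is limited, and the limit is the entropy.

\begin{theorem}\label{TM2}
Let $T$ be a non-trivial K-automorphism. Consider the Markov chains on $[0,1]$ that have invariant measure $\Leb$ and represent $T$.
\begin{itemize}
\item[(i)] For every $\lambda\in(0,h(T))$ there are such a chain and a constant $C$ with
$$\sup_{x\in[0,1]}\W\bigl(\PP^t(x,\cdot),\Leb\bigr)\le C\E^{-\lambda t},\qquad t\in\ZZ_+.$$
\item[(ii)] If $h(T)<\infty$, then every such chain satisfies
$$\sup_{x\in[0,1]}\W\bigl(\PP^t(x,\cdot),\Leb\bigr)\ge\tfrac1{13}\E^{-h(T)t},\qquad t\in\ZZ_+.$$
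\end{itemize}
\end{theorem}

The chains in Theorem~\ref{TM2}(i) are not claimed to be Feller. Concrete consequences are collected in Section~\ref{S5}.

\section{Literature review}\label{S3}

The inequality of \cite{SS} is a Wasserstein counterpart of that of Glynn and Ormoneit \cite{GO}, which concerns chains that are uniformly ergodic in total variation. We first recall why the two usual routes to such inequalities lead to Bernoulli shifts only. These standard observations are not used in the proofs.

An irreducible chain satisfying \eqref{eq:gamma} is aperiodic, since its shift is a K-automorphism. It therefore converges in total variation from $\pi$-almost every point \cite[Chapter~13]{MT}. Hence every finite partition of $\Sp$ gives a weak Bernoulli process, and the shift is Bernoulli \cite{FO,O74}.

Without irreducibility, \cite{SS} verifies \eqref{eq:gamma} through results of Butkovsky \cite{Bu}. The assumptions there include that $\mathsf d\le1$ and that $\W(\PP^s(x,\cdot),\PP^s(y,\cdot))\le(1-\rho)\mathsf d(x,y)$ for some $s$ and some $\rho>0$. By iterating optimal couplings, the $s$-skeletons started from $x$ and from $\pi$ can then be coupled so that their mean distance after $k$ steps is at most $(1-\rho)^k$. So every finite partition with $\pi$-null boundaries is very weak Bernoulli for the skeleton, and the skeleton is Bernoulli. The intermediate states can be filled in using an independent i.i.d.\ sequence. Since factors and roots of Bernoulli automorphisms are Bernoulli \cite{O74}, so is the shift.

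K-automorphisms form a much larger class. Ornstein found the first non-Bernoulli one (see \cite{O74}), Ornstein and Shields \cite{OS} found uncountably many of the same entropy, and Kalikow \cite{K82} showed that the $T,T^{-1}$ process is another. See \cite{GK} for the impossibility of classifying them.

Any K-process becomes a Markov chain when its whole past is taken as the state. This gives convergence to equilibrium only from almost every point, and at no particular rate. Our problem is thus one of finding good models, as in the theorem of Jewett and Krieger \cite{J,Kr}, which makes ergodic averages converge uniformly. The closest results known to us are due to Kalikow. He constructed a non-Bernoulli K-process whose conditional probabilities depend continuously on the past \cite{K90}. He also showed that every system with positive entropy and the weak Pinsker property has such a representation on a countable alphabet \cite{K12}. These results concern continuity of the transition function, whereas \eqref{eq:gamma} concerns its speed of convergence.

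Speed has been studied in smooth dynamics. There are non-Bernoulli diffeomorphisms that mix at any given polynomial rate \cite{DDKN}, while exponential mixing of a $C^{1+\alpha}$ diffeomorphism with respect to a smooth measure forces the Bernoulli property \cite{DKR}. By Theorem~\ref{TM1}, no Wasserstein rate has a similar effect on Feller chains.

Our main tool is Austin's weak Pinsker theorem \cite{A}. The decreasing sequence of factors obtained by iterating it is a weak Pinsker filtration, as studied by Benzoni \cite{Be}. Coding along a Rokhlin tower is a standard technique of Ornstein theory. Obtaining exact probabilities from equally likely rearrangements of a word is the device of von Neumann and Elias \cite{El}. What we add is a construction in which each level of the filtration hides the next one exactly, for every input sequence, together with a choice of delays that makes a single prescribed i.i.d.\ sequence the innovation of all levels at once.

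\section{Proofs of Theorems \ref{TM1} and \ref{TM2}}\label{S4}

Besides elementary properties of entropy, for which we refer to \cite{Gl}, we use the following published results.
\begin{itemize}
\item[(F1)] (Rokhlin and Sinai \cite{RS}.) An automorphism is a K-automorphism if, and only if, its only factor of zero entropy is the trivial one. In particular, factors and inverses of K-automorphisms are K-automorphisms.
\item[(F2)] (Ornstein \cite{O70a,O70b,O74}.) Bernoulli automorphisms of the same finite or infinite entropy are isomorphic. A factor of a Bernoulli automorphism is Bernoulli. So is an automorphism generated by an increasing sequence of Bernoulli factors.
\item[(F3)] (Austin \cite[Theorem~A]{A}.) For every $\delta>0$, every ergodic automorphism is isomorphic to the direct product of a Bernoulli automorphism and an automorphism of entropy less than $\delta$.
\item[(F4)] (Strong Rokhlin lemma, see \cite{Sh}.) Let $T$ be an ergodic automorphism of a non-atomic space, let $N\in\NN$ and $\delta>0$, and let $U$ be a finite-valued random variable. There is an event $Q$, independent of $U$, such that $Q,TQ,\dots,T^{N-1}Q$ are disjoint and $N\Prob(Q)>1-\delta$.
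\end{itemize}

Most of the section is devoted to the following statement.

\begin{proposition}\label{P}
Let $T$ be a non-trivial K-automorphism and let $(A,p)$ be a noise with $H(p)=h(T)$. There are a space $\Sigma$ homeomorphic to $\{0,1\}^\NN$ and a continuous $F\colon A\times\Sigma\to\Sigma$ such that the chain \eqref{eq:IFS} has a unique invariant probability measure $\pi$ and represents $T$. Moreover, for every clopen $U\subseteq\Sigma$ there is $t_U\in\ZZ_+$ with
\begin{equation}\label{eq:exact}
\PP^t(x,U)=\pi(U)\qquad\text{for all }x\in\Sigma\text{ and }t\ge t_U.
\end{equation}
\end{proposition}

Fix $T$ and $(A,p)$ as in the proposition and put $\mu\df p^{\otimes\ZZ}$. The left shift on any sequence space is denoted by $\theta$, so that $(\theta a)_t=a_{t+1}$. For a random variable $Y$ on $\Omega$ we write $Y_t\df Y\circ T^t$, $\mathbf Y\df(Y_t)_{t\in\ZZ}$ and $Y_I\df(Y_t)_{t\in I}$.

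\subsection{A family of noises}

By (F1), $h(T)>0$. If $0<\delta<h(T)$, the Bernoulli factor in (F3) is non-trivial. The other factor can be taken non-trivial as well, since otherwise $T$ is Bernoulli and can be split by (F2). That factor is again a K-automorphism, so the splitting can be repeated. We obtain factors $\mathcal F=\HH_0\supset\HH_1\supset\cdots$ and non-degenerate i.i.d.\ sequences $\mathbf B^1,\mathbf B^2,\dots$ such that
$$
\HH_{j-1}=\sigma(\mathbf B^j)\vee\HH_j,\qquad \mathbf B^j\text{ is independent of }\HH_j,\qquad h(\HH_j)<1/j.
$$
The factor $\bigcap_j\HH_j$ has zero entropy, hence it is trivial.

The sequences $\mathbf B^j$ are independent, and together they form an i.i.d.\ sequence of entropy $\sum_jh(\sigma(\mathbf B^j))=h(T)$. By (F2) there is an isomorphism $\Psi=(\Psi^j)_{j\ge1}$, commuting with the shifts, from $(A^\ZZ,\mu)$ to the path space of $(\mathbf B^j)_{j\ge1}$.

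For any sequence of integers $d=(d_j)_{j\ge1}$, the family $(\theta^{d_j}\mathbf B^j)_{j\ge1}$ has the same law as $(\mathbf B^j)_{j\ge1}$. We may therefore define
$$\bxi^d\df\Psi^{-1}\bigl((\theta^{d_j}\mathbf B^j)_{j\ge1}\bigr).$$
This sequence has law $\mu$, it satisfies $\bxi^d\circ T=\theta\bxi^d$, and
\begin{equation}\label{eq:B}
\mathbf B^j=\Psi^j(\theta^{-d_j}\bxi^d),\qquad j\ge1.
\end{equation}
The delays $d_j$ will be chosen in Subsection~\ref{SS:chain}.

\subsection{Masking codes}

Let $E$ and $E'$ be finite sets. A \emph{code of radius} $n\ge1$ is a continuous map $\phi\colon A^\ZZ\times(E')^\ZZ\to E$ such that $\phi(a,y)$ depends only on $a_{-n},\dots,a_n$ and $y_{-n},\dots,y_{-1}$. We call it \emph{$m$-masking} if the law of
$$\bigl(\phi(\theta^ta,\theta^ty)\bigr)_{-m<t\le0},\qquad a\sim\mu,$$
is the same for all $y\in(E')^\ZZ$. To build such codes we need an approximation that keeps equalities between laws exact.

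\begin{lemma}\label{L1}
Let $E'$ and $\Lambda$ be finite sets, $N\in\NN$ and $\delta>0$. Let $R\subseteq A^\ZZ$ and $w_y\colon A^\ZZ\to\Lambda$, $y\in E'$, be Borel. Assume that $\mu(R\cap\theta^{-s}R)=0$ for $0<s<N$, and that $\mu(R\cap\{w_y=v\})$ does not depend on $y$, for each $v\in\Lambda$. Then there are a clopen set $\tilde R$ and continuous maps $\tilde w_y\colon A^\ZZ\to\Lambda$ such that
\begin{itemize}
\item[(i)] $\tilde R\cap\theta^{-s}\tilde R=\emptyset$ for $0<s<N$;
\item[(ii)] $\mu(\tilde R\cap\{\tilde w_y=v\})$ does not depend on $y$, for each $v\in\Lambda$;
\item[(iii)] $\mu(R\triangle\tilde R)+\sum_{y}\mu(w_y\ne\tilde w_y)<\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta>0$. Choose a clopen set $R'$ with $\mu(R\triangle R')<\eta$ and continuous maps $w_y'$ with $\mu(w_y\ne w'_y)<\eta$. The set $\tilde R\df R'\setminus\bigcup_{0<s<N}\theta^{-s}R'$ satisfies (i), and $\mu(R\triangle\tilde R)\le2N\eta$. Put $G_{y,v}\df\tilde R\cap\{w'_y=v\}$ and fix $y_0\in E'$. Then
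\begin{equation}\label{eq:close}
\sum_{v\in\Lambda}|\mu(G_{y,v})-\mu(G_{y_0,v})|\le4(N+1)\eta,\qquad y\in E'.
\end{equation}

There are $n_0$ and a finite clopen partition of $A$, whose cells we call letters, such that $\tilde R$ and all $w_y'$ are determined by the letters at positions $|t|\le n_0$. For $n\ge n_0$, call a cylinder that specifies the letters at positions $|t|\le n$ a word. Call the union of all rearrangements of a word a class, and let $\mathcal C_n$ be the $\sigma$-algebra generated by the classes. All words in a class have the same measure. Given $\mathcal C_n$, the letters at positions $|t|\le n_0$ are drawn without replacement from an urn whose proportions converge almost surely to the law of one letter. Hence
\begin{equation}\label{eq:urn}
\mu(G_{y,v}\mid\mathcal C_n)\to\mu(G_{y,v})\qquad\text{in }\mathrm L^1(\mu)\text{ as }n\to\infty.
\end{equation}

Consider one class, and let $c_{y,v}$ be the number of its words contained in $G_{y,v}$. The sum $\sum_vc_{y,v}$ counts its words contained in $\tilde R$, so it does not depend on $y$. By changing the value of $w'_y$ on at most $\sum_v|c_{y,v}-c_{y_0,v}|$ of these words, we can make the counts equal to $c_{y_0,v}$ for all $v$. Doing this in every class produces continuous maps $\tilde w_y$ that satisfy (ii) and
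$$
\mu(\tilde w_y\ne w'_y)\le\sum_{v\in\Lambda}\int\bigl|\mu(G_{y,v}\mid\mathcal C_n)-\mu(G_{y_0,v}\mid\mathcal C_n)\bigr|\,\D\mu .
$$
By \eqref{eq:close} and \eqref{eq:urn}, the right-hand side is at most $5(N+1)\eta$ for large $n$. Thus (iii) holds if $\eta$ is small enough.
\end{proof}

The next lemma says that a variable at one level of the filtration can be recovered from a deeper level by a masking code.

\begin{lemma}\label{L2}
Let $i\ge0$, $m\in\NN$ and $\varepsilon\in(0,1)$, and let $Y$ be an $\HH_i$-measurable random variable with values in a finite set $E$. There are $j>i$, an $\HH_j$-measurable random variable $Y'$ with values in a finite set $E'$, and an $m$-masking code $\phi$, such that
$$\Prob\bigl(Y\ne\phi(\theta^{-D}\bxi^d,\mathbf Y')\bigr)<\varepsilon$$
for every $D\in\ZZ$ and every sequence $d$ with $d_{i+1}=\dots=d_j=D$.
\end{lemma}

\begin{proof}
Put $\delta\df\varepsilon/8$ and choose $L$ so large that $L/N>1-\delta$, where $N\df L+m$. Let $\nu$ be the law of $V\df(Y_1,\dots,Y_L)$ on $\Lambda\df E^L$. Denote by $\|\cdot\|$ the total variation distance, normalized to be at most $1$. Since $\bigcap_j\HH_j$ is trivial, the reverse martingale theorem gives $j>i$ with
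$$\EE\bigl\|\Prob(V\in\cdot\mid\HH_j)-\nu\bigr\|<\delta.$$
The factor $\mathcal B\df\sigma(\mathbf B^{i+1},\dots,\mathbf B^j)$ is non-atomic and independent of $\HH_j$, and $\HH_i=\mathcal B\vee\HH_j$. So there are a finite-valued $\mathcal B$-measurable $U$, an $\HH_j$-measurable $Y'$ with values in a finite set $E'$, and a $\Lambda$-valued function $g$, such that $\Prob(V\ne g(U,Y'))<\delta$.

Let $\nu_y$ be the law of $g(U,y)$. By independence, $\nu_{Y'}$ is the conditional law of $g(U,Y')$ given $\HH_j$, and so $\EE\|\nu_{Y'}-\nu\|<2\delta$. As $\mathcal B$ is non-atomic, for each $y\in E'$ there is a $\mathcal B$-measurable $V^y$ with law $\nu$ and $\Prob(V^y\ne g(U,y))=\|\nu_y-\nu\|$. Using independence again, we get
$$\Prob(V^{Y'}\ne V)<3\delta.$$

Let $\rho$ be $\Prob(V^{Y'}\ne V\mid\mathcal B)$ rounded up to a multiple of $\delta$, so that $\EE[\rho]<4\delta$. Applying (F4) in the factor $\mathcal B$, we find $Q\in\mathcal B$, independent of $(\rho,(V^y)_{y\in E'})$, such that $Q,\dots,T^{N-1}Q$ are disjoint and $N\Prob(Q)>1-\delta$. Then $\Prob(Q\cap\{V^y=v\})=\Prob(Q)\nu(v)$ for all $y$ and $v$, and
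\begin{equation}\label{eq:tower}
L\,\Prob\bigl(Q\cap\{V^{Y'}=V\}\bigr)\ge L\,\Prob(Q)\,\EE[1-\rho]\ge(1-\delta)^2(1-4\delta)\ge1-6\delta.
\end{equation}

Let $d$ and $D$ be as in the statement and put $\bzeta\df\theta^{-D}\bxi^d$. By \eqref{eq:B}, $\mathbf B^l=\Psi^l(\bzeta)$ for $i<l\le j$. Hence $Q=\{\bzeta\in R\}$ and $V^y=w_y(\bzeta)$, for a Borel set $R$ and Borel maps $w_y$ that depend neither on $d$ nor on $D$. They satisfy the assumptions of Lemma~\ref{L1}, because $\bzeta$ has law $\mu$. Let $\tilde R$ and $\tilde w_y$ be given by that lemma with $\delta/L$ in place of $\delta$. Fix $e\in E$ and define
$$
\phi(a,y)\df\begin{cases}
\text{the $s$-th entry of }\tilde w_{y_{-s}}(\theta^{-s}a),&\text{if }\theta^{-s}a\in\tilde R\text{ for some }1\le s\le L,\\
e,&\text{otherwise.}
\end{cases}
$$
There is at most one such $s$, by Lemma~\ref{L1}(i). Since $\tilde R$ is clopen and the $\tilde w_y$ are continuous, $\phi$ is a code of some finite radius.

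We check that $\phi$ is $m$-masking. Call $u\in\ZZ$ a marker if $\theta^ua\in\tilde R$. Only the markers in $\{-N+1,\dots,-1\}$ affect the window $(\phi(\theta^ta,\theta^ty))_{-m<t\le0}$, and there is at most one of them. If there is none, the window is $(e,\dots,e)$. If $u$ is one, the window is a function, determined by $u$, of $\tilde w_{y_u}(\theta^ua)$. By Lemma~\ref{L1}(ii), the probability that $u$ is a marker and $\tilde w_{y_u}(\theta^ua)=v$ does not depend on $y$. So neither does the law of the window.

Finally, let $G\df\{\bzeta\in\tilde R,\ \tilde w_{Y'}(\bzeta)=V\}$. By \eqref{eq:tower} and Lemma~\ref{L1}(iii), $L\Prob(G)\ge1-7\delta$. On $T^sG$, for $1\le s\le L$, we have $\theta^{-s}\bzeta\in\tilde R$ and
$$\tilde w_{Y'_{-s}}(\theta^{-s}\bzeta)=(Y_{1-s},\dots,Y_{L-s}),$$
so that $\phi(\bzeta,\mathbf Y')=Y$. These $L$ events are disjoint, and the assertion follows.
\end{proof}

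\subsection{Proof of Proposition \ref{P}}\label{SS:chain}

\emph{Step 1: the levels.} Fix events $\Gamma_1,\Gamma_2,\dots$ such that every event in $\mathcal F$ is the limit in measure of a subsequence. We construct integers $j_k$ and $m_k$, and $\HH_{j_k}$-measurable variables $Y^k$ with values in finite sets $E_k$. We start from $j_1=0$, $m_1=1$ and $Y^1=\mathbf 1_{\Gamma_1}$.

Given $j_k$, $m_k$ and $Y^k$, apply Lemma~\ref{L2} to them with $\varepsilon=2^{-k}/m_k$. We obtain $j_{k+1}>j_k$, a variable $Y'$ and an $m_k$-masking code $\phi_k$, of radius $n_k$ say. Let $Y^{k+1}\df(Y',Y'')$, where $Y''$ is finite-valued, $\HH_{j_{k+1}}$-measurable, and such that $\Gamma_{k+1}$ is within $2^{-k-1}$ in measure of an event in $\sigma(\mathbf B^1,\dots,\mathbf B^{j_{k+1}},Y'')$. We let $\phi_k$ ignore this second component. Set
\begin{gather*}
d_j\df m_k+n_k\quad\text{for }j_k<j\le j_{k+1},\qquad m_{k+1}\df2m_k+2n_k,\\
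\Phi_k(a,y)\df\phi_k(\theta^{-m_k-n_k}a,y).
\end{gather*}
The induction defines the whole sequence $d$, and we put $\bxi\df\bxi^d$. Lemma~\ref{L2} places no restriction on the other delays, so
\begin{equation}\label{eq:approx}
\Prob\bigl(Y^k\ne\Phi_k(\bxi,\mathbf Y^{k+1})\bigr)<2^{-k}/m_k,\qquad k\ge1.
\end{equation}

The code $\Phi_k$ is still $m_k$-masking, and it reads $a_t$ only for $-m_k-2n_k\le t\le-m_k$. With $I_k\df\{-m_k+1,\dots,0\}$, it follows that
\begin{equation}\label{eq:window}
\bigl(\Phi_k(\theta^sa,\theta^sy)\bigr)_{s\in I_k}\quad\text{depends only on }a_{I_{k+1}\setminus I_k}\text{ and }y_{I_{k+1}}.
\end{equation}

\medskip
\emph{Step 2: the chain.} Let
$$\Sigma\df A^{\{\dots,-1,0\}}\times\prod_{k\ge1}E_k^{I_k}.$$
This space is compact, metrizable, zero-dimensional and has no isolated points, so it is homeomorphic to $\{0,1\}^\NN$. Given $x=(a,z^1,z^2,\dots)\in\Sigma$ and $a_1,a_2,\ldots\in A$, continue the strings $z^k$ to positive times by
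\begin{equation}\label{eq:rec}
z^k_t\df\Phi_k(\theta^ta,\theta^tz^{k+1}),\qquad k\ge1,\ t\ge1.
\end{equation}
The right-hand side involves only times before $t$, and $n_k\le m_{k+1}$, so this is a well-defined recursion in $t$. Put
$$x_t\df\bigl((a_{t+s})_{s\le0},\,z^1_{t+I_1},\,z^2_{t+I_2},\dots\bigr)\in\Sigma,$$
and define $F(a_1,x)\df x_1$. Then $F$ is continuous, since each of its coordinates is, and $x_{t+1}=F(a_{t+1},x_t)$ for all $t\ge0$.

\medskip
\emph{Step 3: exact equilibrium.} Fix $x\in\Sigma$ and let $a_1,a_2,\dots$ be i.i.d.\ with law $p$. Induction on $s$ in \eqref{eq:rec}, simultaneously for all $k$, shows that $z^k_s$ is a function of $x$ and of $(a_u)_{1\le u\le s-m_k}$.

Let $t\ge m_{k+1}$. Then the three blocks
$$z^{k+1}_{t+I_{k+1}},\qquad a_{t+(I_{k+1}\setminus I_k)},\qquad a_{t+I_k}$$
are independent, and the last two consist of i.i.d.\ entries with law $p$. By \eqref{eq:window}, $z^k_{t+I_k}$ is a function of the first two blocks. By the masking property, its conditional law given the first block is a fixed measure $\nu_k$ on $E_k^{I_k}$. Hence $(a_{t+I_k},z^k_{t+I_k})$ has law $p^{\otimes I_k}\otimes\nu_k$. By \eqref{eq:window} again, the strings $z^l_{t+I_l}$, $l<k$, are fixed functions of this pair. Thus the law of
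$$\bigl(a_{t+I_k},z^1_{t+I_1},\dots,z^k_{t+I_k}\bigr)$$
depends neither on $x$ nor on $t\ge m_{k+1}$.

Every clopen set $U\subseteq\Sigma$ is determined by these coordinates for some $k$. So $\PP^t(x,U)$ equals a constant $c(U)$ for all $x$ and all $t\ge m_{k+1}$. A Feller chain on a compact space has an invariant probability measure, and any such measure $\pi$ satisfies $\pi(U)=c(U)$. This proves uniqueness and \eqref{eq:exact}.

\medskip
\emph{Step 4: a stationary solution on $\Omega$.} For $k\le l$ define random variables on $\Omega$ by
$$Z^{l,l}\df Y^l,\qquad Z^{k,l}\df\Phi_k(\bxi,\mathbf Z^{k+1,l})\quad\text{for }k<l.$$
By \eqref{eq:window}, $Z^{k,l}$ is a function of $(\xi_{I_l},Y^l_{I_l})$, and $Z^{k,l+1}$ is the same function of $(\xi_{I_l},Z^{l,l+1}_{I_l})$. By \eqref{eq:approx} and stationarity,
$$\Prob\bigl(Z^{k,l}\ne Z^{k,l+1}\bigr)\le\Prob\bigl(Y^l_{I_l}\ne Z^{l,l+1}_{I_l}\bigr)\le2^{-l}.$$
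By the Borel--Cantelli lemma, $Z^{k,l}$ is almost surely eventually constant in $l$. Its limit $Z^k$ satisfies
\begin{equation}\label{eq:Z}
\Prob(Z^k\ne Y^k)\le2^{1-k}\qquad\text{and}\qquad Z^k=\Phi_k(\bxi,\mathbf Z^{k+1})\quad\text{a.s.}
\end{equation}
Let $X\df((\xi_s)_{s\le0},Z^1_{I_1},Z^2_{I_2},\dots)$. Then $X_{t+1}=F(\xi_{t+1},X_t)$ almost surely, for all $t\in\ZZ$.

The factor $\sigma(\mathbf X)$ contains $\sigma(\bxi)$, hence every $\sigma(\mathbf B^j)$ by \eqref{eq:B}. It also contains every $\sigma(Z^k)$. By \eqref{eq:Z} and the choice of $Y^k$, the event $\Gamma_k$ is within $3\cdot2^{-k}$ of an event in $\sigma(\mathbf X)$. Therefore $\sigma(\mathbf X)=\mathcal F$, that is, $T$ is isomorphic to the shift of $\mathbf X$.

\medskip
\emph{Step 5: the Markov property.} It remains to show that $\xi_1$ is independent of $(X_s)_{s\le0}$. Put $\mathcal G_j\df\sigma(\xi_s\colon s\le0)\vee\HH_j$. For $s\le0$, the variable $Z^{k,l}_s$ is $\mathcal G_j$-measurable as soon as $j_l\ge j$. Letting $l\to\infty$, we see that $(X_s)_{s\le0}$ is $\mathcal G_j$-measurable for every $j$.

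Let $\alpha$ be a finite-valued Borel function on $A$, put $U_t\df\alpha(\xi_t)$, and let $Y$ be finite-valued and $\HH_j$-measurable. Since $\mathbf U$ is i.i.d., Pinsker's formula gives
$$
H(U_1)\le h\bigl(\sigma(\mathbf U,\mathbf Y)\bigr)=h\bigl(\sigma(\mathbf Y)\bigr)+H\bigl(U_1\mid(U_s)_{s\le0},\mathbf Y\bigr).
$$
So the mutual information between $U_1$ and $((U_s)_{s\le0},\mathbf Y)$ is at most $h(\HH_j)<1/j$. Refining $\alpha$ and $Y$, we obtain the bound $1/j$ for the mutual information between $\xi_1$ and $\mathcal G_j$, and hence for that between $\xi_1$ and $(X_s)_{s\le0}$. As $j$ is arbitrary, the latter vanishes.

Thus $\mathbf X$ is a stationary version of the chain \eqref{eq:IFS}. Its marginal is invariant, so it equals $\pi$. \qed

\subsection{Proof of Theorem \ref{TM1}}

(a)$\Rightarrow$(b). By \eqref{eq:gamma}, $\PP^tf\to\pi(f)$ pointwise for every bounded Lipschitz $f$. By dominated convergence and density, $\PP^tf\to\pi(f)$ in $\mathrm L^1(\pi)$ for every $f\in\mathrm L^1(\pi)$. Let $\mathbf X$ be the stationary chain and $G\in\sigma(X_{-n},\dots,X_n)$. With $f(x)\df\Prob(G\mid X_{-n}=x)$,
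$$\Prob\bigl(G\mid X_s,\ s\le-n-t\bigr)=\PP^tf(X_{-n-t})\to\Prob(G)\qquad\text{in }\mathrm L^1\text{ as }t\to\infty.$$
So $\bigcap_t\sigma(X_s\colon s\le-t)$ is independent of all such $G$, and is therefore trivial. We may take $\mathcal K=\sigma(X_s\colon s\le0)$.

(b)$\Rightarrow$(c). Take the chain from Proposition~\ref{P} and identify $\Sigma$ with $\{0,1\}^\NN$. By \eqref{eq:exact} there are integers $0=t_0<t_1<\cdots$ such that, for all $x$ and all $t\ge t_k$, the first $k$ digits have the same law under $\PP^t(x,\cdot)$ and under $\pi$. Choose positive numbers $c_k$ with $c_1\le2/3$, $c_{k+1}\le c_k/3$ and
$$\tfrac32c_{k+1}\le\min_{t<t_{k+1}}r(t),\qquad k\ge0.$$
The map $\iota_0(x)\df\sum_kc_kx(k)$, where $x(k)$ is the $k$-th digit, is a homeomorphism onto a compact set $\Sp\subset[0,1]$. We transport the chain by $\iota_0$. If $t_k\le t<t_{k+1}$, a coupling in which the first $k$ digits agree gives
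$$\W\bigl(\PP^t(x,\cdot),\pi\bigr)\le\sum_{l>k}c_l\le\tfrac32c_{k+1}\le r(t).$$

(c)$\Rightarrow$(a). Noises of every entropy in $[0,\infty]$ exist, and it suffices to take a summable $r$. \qed

\subsection{Proof of Theorem \ref{TM2}}

(i) We first construct a Bernoulli process of entropy less than $h(T)$ in which \emph{every} word of length $n$ has probability $O(\E^{-\lambda n})$. Choose integers $M\ge2$ and $1\le q\le N$ with
$$\lambda<(q/N)\log M<h(T).$$
Let $\{\zeta_t\}$ be i.i.d.\ $\{0,1\}$-valued variables with mean $\kappa\in(0,1)$. Let $\{\eta_t\}$ be i.i.d., uniform on $\{1,\dots,M\}$ and independent of $\{\zeta_t\}$. Put $g_t\df\inf\{s\ge0\colon\zeta_{t-s}=1\}$ and fix $K\in\NN$. Call the time $t$ \emph{active} if $g_t\ge K$, or if the remainder of $g_t$ modulo $N$ is less than $q$. This depends only on $\zeta_{t-K+1},\dots,\zeta_t$. Define
$$\chi_t\df\bigl(\zeta_t,\ \eta_t\mathbf 1_{\{t\text{ is active}\}}\bigr).$$
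The shift $\Theta$ of this process is Bernoulli by (F2), and
$$h(\Theta)\le H(\zeta_0)+\Prob(0\text{ is active})\log M.$$
If we let first $K\to\infty$ and then $\kappa\to0$, the right-hand side tends to $(q/N)\log M$. We fix $\kappa$ and $K$ such that $h(\Theta)<h(T)$.

Cut an interval of $n$ times just before each $t$ with $\zeta_t=1$. In a piece that starts at such a time, the proportion of active times is at least $q/N$. In the remaining initial piece, any $N$ consecutive times include at least $q$ active ones. So the interval contains at least $nq/N-q$ active times. Conditioning on $\{\zeta_t\}$, we get
\begin{equation}\label{eq:word}
\Prob\bigl((\chi_1,\dots,\chi_n)=v\bigr)\le M^q\E^{-\lambda n}\qquad\text{for every word }v.
\end{equation}

By (F3), $T$ has a Bernoulli direct factor of entropy greater than $h(\Theta)$. By (F2) and (F1), $T$ is then isomorphic to $\Theta\times T'$ for a non-trivial K-automorphism $T'$. Represent $T'$ by a chain $X'$ on $\{0,1\}^\NN$ from Proposition~\ref{P}, with times $t_k$ as in the preceding proof. Represent $\Theta$ by the chain $X''_t\df(\chi_t,\chi_{t-1},\dots)$ on the full sequence space. From any initial state, the first $t-K$ coordinates of $X''_t$ have their stationary joint law. The product of the two chains represents $T$. Denote its state space, transition function and invariant product measure by $\Sigma$, $\PP^t$ and $\pi$.

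Give the $k$-th coordinate of $X'$ the label $t_k$, and the $i$-th coordinate of $X''$ the label $K+i$. List all coordinates in order of non-decreasing labels, and order $\Sigma$ lexicographically. The coordinates with labels at most $t$ partition $\Sigma$ into finitely many order intervals $U$, which we call $t$-cells. By the independence of the two chains and \eqref{eq:word}, each $t$-cell satisfies
\begin{equation}\label{eq:cell}
\PP^t(x,U)=\pi(U)\le C\E^{-\lambda t}\quad\text{for all }x\in\Sigma,\qquad\text{where }C\df M^q\E^{\lambda K}.
\end{equation}
The distribution function $\iota(x)\df\pi(\{x'\colon x'\le x\})$ maps the $t$-cells $U$ into consecutive closed intervals of lengths $\pi(U)$ which tile $[0,1]$. Hence $\iota$ is continuous and sends $\pi$ to $\Leb$. By \eqref{eq:cell}, it sends $\PP^t(x,\cdot)$ to a measure within Wasserstein distance $C\E^{-\lambda t}$ of $\Leb$.

Two distinct points can have the same image only if that image is an endpoint of one of these countably many intervals. So $\iota$ is injective on a Borel set $\Sigma_1$ with $\pi(\Sigma_1)=1$. The set
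$$\Sigma_0\df\{x\colon\PP^t(x,\Sigma_1)=1\text{ for all }t\in\ZZ_+\}\subseteq\Sigma_1$$
is Borel, absorbing and of full measure. By the Lusin--Souslin theorem, $\iota$ is a Borel isomorphism from $\Sigma_0$ onto a Borel subset of $[0,1]$. We transport the chain to $\iota(\Sigma_0)$, and from all other points of $[0,1]$ we let it jump according to $\Leb$. The resulting chain has the required properties.

\medskip
(ii) The claim is trivial for $t=0$, so fix $t\ge1$. Let $w\df\sup_x\W(\PP^t(x,\cdot),\Leb)$, let $N\in\NN$ satisfy $Nw\le1$, and put $\alpha(u)\df\lceil Nu\rceil$. Take an optimal coupling $(U,V)$ of $\PP^t(x,\cdot)$ and $\Leb$. The integer variable $J\df\alpha(V)-\alpha(U)$ satisfies $\EE|J|\le Nw+1\le2$. Gibbs' inequality with the probability weights $2^{-|n|}/3$, $n\in\ZZ$, gives $H(J)\le\log12$. Hence
$$H(\alpha(U))\ge H(\alpha(V))-H(J)\ge\log(N/12)$$
for every $x$. For the stationary chain, the Markov property now yields
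\begin{align*}
\log(N/12)&\le H\bigl(\alpha(X_t)\mid X_0\bigr)=H\bigl(\alpha(X_t)\mid X_0,X_{-t},X_{-2t},\dots\bigr)\\
&\le H\bigl(\alpha(X_t)\mid\alpha(X_0),\alpha(X_{-t}),\dots\bigr)\le h(T^t)=t\,h(T).
\end{align*}
So every $N$ with $Nw\le1$ is at most $12\E^{th(T)}$. It follows that $w>0$ and $1/w\le13\E^{th(T)}$. \qed

\section{Examples}\label{S5}

We begin with the autoregressive model of \cite{SS}. It applies one of the maps $x\mapsto(x+b)/2$, $b\in\{0,1\}$, chosen by a fair coin, and it converges at rate $2^{-t}$.

\begin{example}[Perturbed autoregressive model]\label{EX1}
Let $T$ be any K-automorphism of entropy $\log2$, and let $N\in\NN$. We claim that there are continuous maps $F_0,F_1\colon[0,1]\to[0,1]$ with
$$\sup_{x\in[0,1]}\Bigl|F_b(x)-\frac{x+b}2\Bigr|\le2^{1-N},\qquad b\in\{0,1\},$$
such that the chain $X_{t+1}=F_{\xi_{t+1}}(X_t)$ driven by a fair coin represents $T$ and, for some $C$,
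$$\sup_{x\in[0,1]}\W\bigl(\PP^t(x,\cdot),\pi\bigr)\le C2^{-t},\qquad t\in\ZZ_+.$$

Take $\Sigma$ and $F$ from Subsection~\ref{SS:chain}, with the fair coin as the noise. Take $\iota_0$ from the proof of Theorem~\ref{TM1}, with $r(t)=4^{-t}$. For $x=(a,z^1,z^2,\dots)\in\Sigma$ put
$$\iota(x)\df\sum_{i=1}^Na_{1-i}2^{-i}+2^{-N-1}\iota_0(x).$$
This is a homeomorphism onto a compact set $\mathsf C\subset[0,1]$ that meets every dyadic interval of length $2^{-N}$. The map $\iota\circ\iota_0^{-1}$ is the sum of a locally constant function and a linear function on a compact set, so it is Lipschitz. Hence the chain transported to $\mathsf C$ converges uniformly at rate $C'4^{-t}$. Its maps $F_b\df\iota\circ F(b,\cdot)\circ\iota^{-1}$ satisfy
$$
\Bigl|F_b(\iota(x))-\frac{\iota(x)+b}2\Bigr|=2^{-N-1}\Bigl|\iota_0(F(b,x))-a_{1-N}-\frac{\iota_0(x)}2\Bigr|\le2^{-N}.
$$

We extend them to $[0,1]$. On a gap $(u,v)$ with endpoints in $\mathsf C$, let $F_0$ pass linearly from $F_0(u)$ to $F_0(v)$ on the left half and be constant on the right half. Let $F_1$ be constant on the left half and pass linearly from $F_1(u)$ to $F_1(v)$ on the right half. Outside the convex hull of $\mathsf C$, extend both maps by constants. The extensions are continuous. They satisfy the required bound because the gaps have length at most $2^{1-N}$.

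For every $x\in[0,1]$, at least one of $F_0(x)$ and $F_1(x)$ lies in $\mathsf C$. So the entrance time $\tau$ into $\mathsf C$ satisfies $\Prob_x(\tau>s)\le2^{-s}$, and
$$\W\bigl(\PP^t(x,\cdot),\pi\bigr)\le\Prob_x(\tau>t)+\sum_{s=0}^t\Prob_x(\tau=s)\,C'4^{s-t}\le(1+4C')2^{-t}.$$
In particular, Hoeffding's inequality of \cite{SS} holds for all these chains. \qed
\end{example}

For irreducible aperiodic chains, geometric ergodicity gives Gaussian concentration for all functions of the path with bounded differences, and not only for sums \cite{DG}. The Wasserstein analogue of this statement is false.

\begin{example}[Hoeffding's inequality without McDiarmid's]\label{EX2}
There is a non-Bernoulli K-automorphism $T$ of entropy $\log2$. Indeed, split any non-Bernoulli K-automorphism by (F3) with $\delta=\log2$, and replace its Bernoulli factor by one of suitable entropy. The result is not Bernoulli, by (F2).

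Consider the corresponding stationary chain of Example~\ref{EX1}. We claim that there is no $c>0$ such that
$$\Prob_\pi\bigl(|G(X_1,\dots,X_t)-\EE_\pi[G(X_1,\dots,X_t)]|>\varepsilon t\bigr)\le2\E^{-c\varepsilon^2t}$$
for all $t$, all $\varepsilon>0$ and all $G$ that are $1$-Lipschitz in each variable.

Suppose that there is, and let $\alpha$ be a finite-valued continuous function on $\mathsf C$. The Hamming distance from $(\alpha(x_1),\dots,\alpha(x_t))$ to a given set of words is Lipschitz in each variable, with a constant depending only on $\alpha$. It extends to $[0,1]^t$ with the same constant. It follows that $\{\alpha(X_t)\}$ has the blowing-up property: for every $\varepsilon>0$ there is $\delta>0$ such that, for large $t$, the $\varepsilon t$-neighbourhood of any set of words of probability at least $\E^{-\delta t}$ has probability at least $1-\varepsilon$. By Marton and Shields \cite{MS}, an ergodic process with this property is finitely determined, hence Bernoulli. Refining $\alpha$ and using (F2), we conclude that $T$ is Bernoulli, a contradiction. \qed
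\end{example}

The construction can also be read backwards in time.

\begin{example}[Exact endomorphisms]\label{EX3}
Let $T$ be a K-automorphism of entropy $\log n$, with $n\ge2$ an integer. Apply Subsection~\ref{SS:chain} to $T^{-1}$ and the uniform noise on $n$ points. The entry $Z^k_{-m_k}$ dropped in passing from $X_{-1}$ to $X_0$ can be recomputed from $X_0$ by \eqref{eq:Z}, because $m_k+n_k<m_{k+1}$. So $X_{-1}=\mathsf R(X_0)$ for a map $\mathsf R$ that preserves $\pi$. Given $X_{-1}$, the state $X_0$ is uniform on the $n$ distinct points $F(b,X_{-1})$, $b\in A$. The past tail of the chain is trivial, as in the proof of (a)$\Rightarrow$(b), which means that $\mathsf R$ is exact.

Therefore every K-automorphism of entropy $\log n$ is the natural extension of an exact endomorphism that is uniformly $n$-to-one in the sense of Hoffman and Rudolph \cite{HR}. \qed
\end{example}

We close with three matters that are not settled here. The maps in Example~\ref{EX1} are merely continuous, and we do not know whether they can be chosen Lipschitz. We do not know which K-automorphisms admit the endpoint rate $\lambda=h(T)$ in Theorem~\ref{TM2}. Finally, \cite{SS} also covers continuous time. The argument for (a)$\Rightarrow$(b) carries over to that setting, but we have not proved the converse for flows.

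\begin{thebibliography}{DDKN22}

\bibitem[Aus18]{A} T.~Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 128:1--119, 2018.

\bibitem[Ben25]{Be} S.~Benzoni. Introduction to weak Pinsker filtrations. arXiv:2504.00681, 2025.

\bibitem[But14]{Bu} O.~Butkovsky. Subgeometric rates of convergence of Markov processes in the Wasserstein metric. \emph{Ann. Appl. Probab.}, 24:526--552, 2014.

\bibitem[DG15]{DG} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.}, 20, 2015.

\bibitem[DDKN22]{DDKN} D.~Dolgopyat, C.~Dong, A.~Kanigowski, and P.~N\'andori. Flexibility of statistical properties for smooth systems satisfying the central limit theorem. \emph{Invent. Math.}, 230:31--120, 2022.

\bibitem[DKR24]{DKR} D.~Dolgopyat, A.~Kanigowski, and F.~Rodriguez~Hertz. Exponential mixing implies Bernoulli. \emph{Ann. of Math. (2)}, 199, 2024. arXiv:2106.03147.

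\bibitem[Eli72]{El} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.}, 43:865--870, 1972.

\bibitem[FO70]{FO} N.~A. Friedman and D.~S. Ornstein. On isomorphism of weak Bernoulli transformations. \emph{Advances in Math.}, 5:365--394, 1970.

\bibitem[GK23]{GK} M.~Gerber and P.~Kunde. Non-classifiability of Kolmogorov diffeomorphisms up to isomorphism. arXiv:2307.13823, 2023.

\bibitem[Gla03]{Gl} E.~Glasner. \emph{Ergodic Theory via Joinings}. American Mathematical Society, 2003.

\bibitem[GO02]{GO} P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146, 2002.

\bibitem[HR02]{HR} C.~Hoffman and D.~Rudolph. Uniform endomorphisms which are isomorphic to a Bernoulli shift. \emph{Ann. of Math. (2)}, 156:79--101, 2002.

\bibitem[Jew70]{J} R.~I. Jewett. The prevalence of uniquely ergodic systems. \emph{J. Math. Mech.}, 19:717--729, 1970.

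\bibitem[Kal82]{K82} S.~Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. \emph{Ann. of Math. (2)}, 115:393--409, 1982.

\bibitem[Kal90]{K90} S.~Kalikow. Random Markov processes and uniform martingales. \emph{Israel J. Math.}, 71:33--54, 1990.

\bibitem[Kal12]{K12} S.~Kalikow. Infinite partitions and Rokhlin towers. \emph{Ergodic Theory Dynam. Systems}, 32:707--738, 2012.

\bibitem[Kri72]{Kr} W.~Krieger. On unique ergodicity. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol.~II}, pages 327--346, 1972.

\bibitem[MS94]{MS} K.~Marton and P.~C. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.}, 86:331--348, 1994.

\bibitem[MT09]{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Orn70a]{O70a} D.~S. Ornstein. Bernoulli shifts with the same entropy are isomorphic. \emph{Advances in Math.}, 4:337--352, 1970.

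\bibitem[Orn70b]{O70b} D.~S. Ornstein. Two Bernoulli shifts with infinite entropy are isomorphic. \emph{Advances in Math.}, 5:339--348, 1970.

\bibitem[Orn74]{O74} D.~S. Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.

\bibitem[OS73]{OS} D.~S. Ornstein and P.~C. Shields. An uncountable family of $K$-automorphisms. \emph{Advances in Math.}, 10:63--88, 1973.

\bibitem[RS61]{RS} V.~A. Rokhlin and Ya.~G. Sinai. Construction and properties of invariant measurable partitions. \emph{Dokl. Akad. Nauk SSSR}, 141:1038--1041, 1961.

\bibitem[S\v S21]{SS} N.~Sandri\'c and S.~\v Sebek. Hoeffding's inequality for non-irreducible Markov models. arXiv preprint, November 2021.

\bibitem[Shi96]{Sh} P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
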